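# AN INTEGRAL TEST FOR KERNEL ESTIMATORS WITH LONG TAILS

Claude

*Autonomous unpublished manuscript*

We study the maximal deviation of a kernel estimator from its mean when the kernel has regular tails of order $|x|^{-\lambda}$. The density is bounded, and is positive and Lipschitz near the interval considered. The law of the logarithm holds for $\lambda>1/2$ and gives way to a law of the iterated logarithm for $\lambda<1/2$. For $\lambda=1/2$, and window-widths with $(\ln n)^4/n\ll a_n\le n^{-\gamma}$, we determine the almost sure upper class by an integral test and the lower envelope up to an additive constant. As an application we find the best window-width for estimating the Abel transform of a smooth density.

*Key words and phrases.* Kernel estimator, upper class, logarithmically correlated field, Abel transform, optimal window-widths.

## Introduction.

Let $\xi_1,\xi_2,\dots$ be i.i.d. real random variables with distribution function $F$ and density $f$, and let $F_n$ be the empirical distribution function of the first $n$ of them. For a kernel $K$ and window-widths $a_n$ put

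$$f_n(t)=a_n^{-1}\int K\Big(\frac{t-x}{a_n}\Big)F_n(dx),\qquad \bar f_n=\mathbb Ef_n,\qquad L_n=\ln a_n^{-1},\qquad \ell_n=\ln\ln n .$$

One calls $(a_n)$ a bandsequence if $a_n\downarrow0$, $na_n\uparrow\infty$, $L_n/na_n\to0$ and $L_n/\ell_n\to\infty$. Let $K$ have bounded variation and compact support, and let $f$ be continuous and positive near a compact interval $J$. Stute (1982, Theorem 1.3) proved that for every bandsequence

$$\lim_{n\to\infty}\sqrt{\frac{na_n}{2L_n}}\ \sup_{t\in J}\frac{|f_n(t)-\bar f_n(t)|}{\sqrt{f(t)}}=\Big(\int K^2\Big)^{1/2}\quad\text{a.s.}\tag{0.1}$$

For tails $K(x)=O(|x|^{-\lambda})$, his Theorem 1.4 bounds the deviation by $o\big((L_n/na_n^\beta)^{1/2}\big)$ with $\beta=1+1/(2\lambda+1)$. He left open whether this rate is exact.

The law (0.1) has since been made functional, multivariate and uniform in the window; see Deheuvels and Mason (1992), Giné and Guillou (2002), Mason (2004) and Einmahl and Mason (2005). That work concerns square integrable kernels. Here we ask how the maximal deviation fluctuates along the sample sequence when $\int K^2$ just fails to converge, that is, when $K(x)\sim c_\pm|x|^{-1/2}$ as $x\to\pm\infty$. This case arises whenever an ordinary density estimator is inserted into an Abel transform, as in Wicksell's corpuscle problem.

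To state the answer, put $\sigma^2=c_+^2+c_-^2$ and

$$M_n=\sup_{t\in J}\frac{\sqrt{na_n}\,|f_n(t)-\bar f_n(t)|}{\sigma\sqrt{f(t)}},\qquad m(L)=\sqrt2\,L-\frac3{2\sqrt2}\ln L .$$

Suppose that $f$ is bounded, and positive and Lipschitz near $J$. Suppose that the tails of $K$ are regular in the sense of Section 1, and that $(a_n)$ is a bandsequence with $(\ln n)^4/n\ll a_n\le n^{-\gamma}$ for some $\gamma>0$. We prove that for nondecreasing $z_n\ge1$

$$\mathbb P\big(M_n>m(L_n)+z_n\ \text{i.o.}\big)=0\ \text{or}\ 1\quad\text{according as}\quad\sum_n\frac{\ln n}{n}\,z_ne^{-\sqrt2z_n}<\infty\ \text{or}\ =\infty .$$

We also prove that $\liminf\,\big(M_n-m(L_n)+\sqrt2\ln\ln\ln n\big)$ is almost surely a finite constant. In particular, the almost sure lower and upper limits of $(M_n-\sqrt2L_n)/\ell_n$ are $-3/(2\sqrt2)$ and $+1/(2\sqrt2)$.

The centering $m$ is that of Bramson (1978). It appears because at $\lambda=1/2$ the deviation is logarithmically correlated in $t$. For one Gaussian field of this kind the maximum is well understood, and we use estimates of Acosta (2014) and of Ding, Roy and Zeitouni (2017).

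The closest almost sure results that I know concern a branching random walk followed through its generations. Hu and Shi (2009) found, in our normalization, the lower and upper limits $-3/(2\sqrt2)$ and $-1/(2\sqrt2)$. Hu (2015, 2016) refined these to an integral test and a triple logarithm. In that model the early generations are frozen. In ours every new observation acts on all scales at once, and the upper limit has the opposite sign. I know of no earlier upper class test for the maximum of partial sums of logarithmically correlated fields.

Section 1 treats $\lambda\ne1/2$ by standard tools and shows that the exponent $\beta$ is never exact. Sections 2 and 3 contain the main results, and Section 4 the application.

## 1. Limit theorems off the critical exponent.

Throughout, $J$ is a compact interval of positive length $|J|$, and $\|\cdot\|$ is the supremum norm on $J$. We write $\mathrm{TV}$ for total variation and $\beta_n=n^{1/2}(F_n-F)$. The letters $c,C$ denote positive constants which may change from line to line. We use the following conditions.

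**(F)** $f$ is bounded on $\mathbb R$, and is positive and Lipschitz on a neighbourhood of $J$.

**(K$_\lambda$)** $K$ has bounded variation on $\mathbb R$. Let $\kappa(x)=c_\pm|x|^{-\lambda}$ for $\pm x>0$, where $\sigma^2=c_+^2+c_-^2>0$. Then $K-\kappa$ tends to zero at infinity and is continuously differentiable for large $|x|$, with derivative $O(|x|^{-1-\lambda-\delta})$ for some $0<\delta\le1$.

Examples are $(1+|x|)^{-\lambda}$ and $(1+x^2)^{-\lambda/2}$. Under (K$_\lambda$), for all $x\neq0$,

$$|K(x)|\le C(1+|x|)^{-\lambda},\qquad|K(x)-\kappa(x)|\le C|x|^{-\lambda-\delta}.\tag{1.1}$$

**THEOREM 1.1.** *Assume* (F) *and* (K$_\lambda$), *and let $(a_n)$ be a bandsequence. If $\lambda>1/2$, then* (0.1) *holds. If $0<\lambda<1/2$, then*

$$\limsup_{n\to\infty}\ a_n^{1-\lambda}\sqrt{\frac n{2\ell_n}}\ \|f_n-\bar f_n\|=\sup_{t\in J}\big(\operatorname{Var}\kappa(t-\xi_1)\big)^{1/2}\quad\text{a.s.}$$

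**PROOF.** Let $\omega_n(h)=\sup_{|x-y|\le h}|\beta_n(x)-\beta_n(y)|$. Apply Theorem 1 of Einmahl and Mason (2005) to the naive kernel. It shows that the increments of $\beta_n$ over intervals of length $h$ are a.s. $O\big((h(\ln h^{-1}\vee\ell_n))^{1/2}\big)$, uniformly in $n^{-1}\ln n\le h\le1$. A shorter interval is a difference of two such intervals, and large $h$ are covered by the Chung–Smirnov law. Since $a_n\ge n^{-1}\ln n$ eventually, we have a.s. for large $n$

$$\omega_n(h)\le C\big(h(\ln_+h^{-1}+\ell_n)\big)^{1/2}\qquad\text{for all }h\ge a_n .$$

Let $K^{(0)}$ be the restriction of $K$ to $|x|\le1$, and $K^{(j)}$ its restriction to $2^{j-1}<|x|\le2^j$. Then $\mathrm{TV}(K^{(j)})\le C2^{-\lambda j}$, and integration by parts gives

$$\sup_t\Big|\int K^{(j)}\Big(\frac{t-x}{a_n}\Big)\beta_n(dx)\Big|\le C2^{-\lambda j}\omega_n(2^{j+1}a_n).\tag{1.2}$$

If $\lambda>1/2$, the terms with $j>j_0$ add up to at most $C2^{-(\lambda-1/2)j_0}(a_nL_n)^{1/2}$. Apply (0.1) to the sum of the other terms and let $j_0\to\infty$.

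If $\lambda<1/2$, write

$$a_n^{1-\lambda}n^{1/2}(f_n-\bar f_n)(t)=\int a_n^{-\lambda}K\Big(\frac{t-x}{a_n}\Big)\beta_n(dx).$$

Fix $\varepsilon>0$. By (1.2), the range $|t-x|\le\varepsilon$ contributes at most $C\varepsilon^{1/2-\lambda}\ell_n^{1/2}$ for large $n$. On $|y|>\varepsilon$ the function $a_n^{-\lambda}K(y/a_n)-\kappa(y)$ has variation $O(a_n^\delta)$. So, up to $o(\ell_n^{1/2})$, the remaining range contributes $\int\kappa_\varepsilon(t-x)\beta_n(dx)$, where $\kappa_\varepsilon(y)=\kappa(y)1_{\{|y|>\varepsilon\}}$.

The supremum over $J$ of the modulus of this integral is a continuous seminorm of $\beta_n$. By Finkelstein's (1971) functional law, its upper limit after division by $(2\ell_n)^{1/2}$ is $\sup_J(\operatorname{Var}\kappa_\varepsilon(t-\xi_1))^{1/2}$. Let $\varepsilon\to0$. □

For $\lambda>1/2$ the order of magnitude already follows from Giné and Guillou (2002). Together with Corollary 3.3 below, Theorem 1.1 shows that the correct exponent in Stute's bound is $\max(1,2-2\lambda)$. This is smaller than $\beta$ for every $\lambda>0$.

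## 2. The upper class at the critical exponent.

In this section and the next we assume (F), (K$_{1/2}$) and

**(A)** $(a_n)$ is a bandsequence, $na_n/(\ln n)^4\to\infty$, and $a_n\le n^{-\gamma}$ for some $\gamma>0$ and all large $n$.

Thus, for large $n\le n'$,

$$\gamma\ln n\le L_n\le\ln n,\qquad0\le L_{n'}-L_n\le\ln(n'/n).\tag{2.1}$$

Put $K_a(y)=a^{-1/2}K(y/a)$ and $g_{a,t}(x)=K_a(t-x)/(\sigma\sqrt{f(t)})$. Then $M_n=\|X_n\|$, where $X_n(t)=\int g_{a_n,t}\,d\beta_n$.

By Komlós, Major and Tusnády (1975), we may assume that there are independent Brownian bridges $B_1,B_2,\dots$ with

$$\sup_x\Big|n^{1/2}\beta_n(x)-\sum_{i\le n}B_i(F(x))\Big|=O(\ln^2n)\quad\text{a.s.}$$

Define

$$S_n(a,t)=\sum_{i\le n}\int g_{a,t}\,d(B_i\circ F),\qquad U_a=S_1(a,\cdot),\qquad G_n=n^{-1/2}S_n(a_n,\cdot).$$

These are continuous Gaussian processes on $J$. Integration by parts and (A) give

$$\|X_n-G_n\|=O\big((na_n)^{-1/2}\ln^2n\big)\to0\quad\text{a.s.}\tag{2.2}$$

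We use the inequalities of Slepian, Dudley, Borell and Lévy as found in Ledoux and Talagrand (1991). We also need two results on logarithmically correlated fields. In both, the constants depend only on $C_0$.

**Fact A** (Ding, Roy and Zeitouni (2017), Proposition 1.1). *Let $(Z_v)_{0\le v<N}$ be centered Gaussian with $|\operatorname{Cov}(Z_v,Z_w)-\ln N+\ln(|v-w|\vee1)|\le C_0$. Then $\mathbb P(\max Z_v\ge m(\ln N)+z)\le Cze^{-\sqrt2z}$ for $z\ge1$.*

**Fact B** (Acosta (2014), Theorem 1.1, rescaled). *Let $Z$ be a continuous centered Gaussian process on an interval of length $h$ with*

$$\Big|\operatorname{Cov}(Z(t),Z(s))-\ln\frac h{a\vee|t-s|}\Big|\le C_0,\qquad\mathbb E(Z(t)-Z(s))^2\le C_0\frac{|t-s|}a .$$

*If $a/h$ is small enough, then $\mathbb P(|\max Z-m(\ln(h/a))|\ge y)\le Ce^{-cy}$ for $y\ge0$.*

Write $\Gamma_{a,b}(t,s)=\operatorname{Cov}(U_a(t),U_b(s))=\operatorname{Cov}(g_{a,t}(\xi_1),g_{b,s}(\xi_1))$.

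**LEMMA 2.1.** *For $0<a,b\le1$ and $t,s,s'\in J$,*

$$|\Gamma_{a,b}(t,s)+\ln(a\vee b\vee|t-s|)|\le C,\tag{2.3}$$

$$|\Gamma_{a,a}(t,s)-\Gamma_{a,a}(t,s')|\le C|s-s'|/a,\tag{2.4}$$

$$\mathbb E(U_a(t)-U_b(t))^2\le C|\ln(a/b)|\qquad\text{if }|\ln(a/b)|\le1.\tag{2.5}$$

*In particular, $\mathbb E(U_a(t)-U_a(s))^2\le C|t-s|/a$.*

**PROOF.** By (1.1), $|K_a(y)|\le C(a+|y|)^{-1/2}$, so the means $\mathbb Eg_{a,t}(\xi_1)$ are bounded. Let $r=a\vee b\vee|t-s|$. The same bound shows that $|t-x|\le2r$ contributes $O(1)$ to $\int K_a(t-x)K_b(s-x)f(x)\,dx$. For $|t-x|>2r$, (1.1) gives

$$K_a(t-x)K_b(s-x)=\kappa(t-x)^2+O(r^\delta|t-x|^{-1-\delta}).$$

By (F), the integral therefore equals $\sigma^2f(t)\ln r^{-1}+O(1)$. As $f(s)/f(t)=1+O(r)$, this proves (2.3).

For (2.4), use $|g_{a,t}|\le Ca^{-1/2}$ and

$$\int|K_a(s-x)-K_a(s'-x)|\,dx\le a^{-1/2}\,\mathrm{TV}(K)\,|s-s'| .$$

The change in the factor $f(s)^{-1/2}$ adds $O(|s-s'|(1+\ln a^{-1}))$.

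For (2.5), put $p=b/a$. The left side is at most $C\int(K-K_p)^2$. On a fixed bounded interval, $K-K_p$ is bounded and has $L^1$ norm $O(|\ln p|)$, because $K$ has bounded variation. For large $|x|$ it is $O(|\ln p|\,|x|^{-1/2-\delta})$, because $p^{-1/2}\kappa(x/p)=\kappa(x)$. □

**LEMMA 2.2.** *Let $H_n$ be continuous centered Gaussian processes on $J$ with $\operatorname{Var}H_n(t)\le C_0/\ln n$ and $\mathbb E(H_n(t)-H_n(s))^2\le C_0n|t-s|$. Then a.s. $\|H_n\|\le C$ for all large $n$.*

**PROOF.** Dudley's bound gives $\mathbb E\|H_n\|\le C$. Borell's inequality then gives $\mathbb P(\|H_n\|>C')\le2n^{-2}$ for a large constant $C'$. □

The next lemma carries the sharp tail of Fact A from a grid to the whole interval. Put $q(z)=ze^{-\sqrt2z}$, which decreases for $z\ge1$.

**LEMMA 2.3.** *For small $a$ and $z\ge1$, $\ \mathbb P(\|U_a\|>m(\ln a^{-1})+z)\le Cq(z)$.*

**PROOF.** Cut $J$ into $N=\lceil1/a\rceil$ equal cells with left endpoints $t_v$. For $j\ge1$ and $1\le p\le2^j$, let $\Delta_{jp}(v)$ be the increment of $U_a$ over the $p$th of the $2^j$ equal parts of cell $v$. Put $\Delta_{j0}=0$ and $w_j=(\sqrt2-1)2^{-j/2}$, so that $\sum w_j=1$. For each dyadic point $t$ of cell $v$ there are indices $p_j$ with

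$$U_a(t)=\sum_{j\ge1}w_jZ_v^{j,p_j},\qquad\text{where}\quad Z_v^{j,p}=U_a(t_v)+\Delta_{jp}(v)/w_j .$$

By (2.4), $\Delta_{jp}(v)/w_j$ has bounded variance and bounded covariance with every $U_a(s)$. So, by (2.3), each field $v\mapsto Z_v^{j,p}$ satisfies the hypothesis of Fact A with one and the same $C_0$.

The probability that $\max_vZ_v^{j,p}\ge m(\ln N)+z+j$ for some $j,p$ is therefore at most $C\sum_j(2^j+1)q(z+j)\le Cq(z)$. Outside this event, $U_a\le m(\ln N)+z+\sum jw_j$ on $J$. Treat $-U_a$ in the same way and adjust $C$. □

**THEOREM 2.4.** *Assume* (F), (K$_{1/2}$) *and* (A), *and let $1\le z_1\le z_2\le\cdots$. If*

$$\sum_n\frac{\ln n}{n}\,z_ne^{-\sqrt2z_n}\tag{2.6}$$

*converges, then a.s. $M_n\le m(L_n)+z_n$ for all large $n$. If it diverges, then a.s. each of $\sup_JX_n$ and $\sup_J(-X_n)$ exceeds $m(L_n)+z_n$ infinitely often.*

The blocking and the truncation of $z_n$ below follow Erdős's (1942) proof of Kolmogorov's test. The barrier method is Bramson's. The comparison field is a time-dependent version of the modified branching random walk of Bramson and Zeitouni (2012), in Acosta's continuous form. The additional work lies in the joint probabilities at two different sample sizes.

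**PROOF.** Adding a constant to $z_n$ does not affect the convergence of (2.6). It therefore suffices to prove each assertion with an additive error $C$ that does not depend on $(z_n)$.

Let $A$ be a large constant, to be fixed in Step 2, and put

$$n_i=\lceil e^{A\sqrt i}\rceil,\qquad\tau_i=\ln n_i,\qquad\Lambda_i=L_{n_i},\qquad\zeta_i=z_{n_i}.$$

Then $\tau_{i+1}-\tau_i\sim A/(2\sqrt i)$ and $\gamma\tau_i\le\Lambda_i\le\tau_i$. The sum of $n^{-1}\ln n$ over $n_i\le n<n_{i+1}$ tends to $A^2/2$. Hence (2.6) converges if and only if $\sum q(\zeta_i)$ does. Only large $i$ are considered below.

*Convergence.* Here $z_n\to\infty$. We may assume $z_n\le2\ell_n$, since (2.6) converges for $2\ell_n$.

For $n_i\le n<n_{i+1}$, (2.1) and (2.5) show that Lemma 2.2 applies to $G_n-n^{-1/2}S_n(a_{n_i},\cdot)$. Moreover,

$$(n_i/n_{i+1})^{1/2}(m(\Lambda_i)+\zeta_i)\ge m(\Lambda_i)+\zeta_i-C .$$

Lévy's inequality and Lemma 2.3 now give

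$$\mathbb P\Big(\max_{n\le n_{i+1}}\|S_n(a_{n_i},\cdot)\|>n_i^{1/2}(m(\Lambda_i)+\zeta_i)\Big)\le Cq(\zeta_i).$$

By Borel–Cantelli and (2.2), $M_n\le m(L_n)+z_n+C$ eventually.

*Divergence.* By (2.2), the symmetry of $G_n$ and the Hewitt–Savage law, it is enough to find $c,C$ such that for every $I$

$$\mathbb P\Big(\sup_JG_{n_i}\ge m(\Lambda_i)+\zeta_i-C\ \text{ for some }i\ge I\Big)\ge c.\tag{2.7}$$

*Step 1: truncation.* Replace $\zeta_i$ by $\zeta_i\vee2^{-1/2}\ln i$. This only raises the levels, and the series still diverges. Indeed, if $\zeta_j$ is changed, the $j$th partial sum of the new series is at least $jq(2^{-1/2}\ln j)=2^{-1/2}\ln j$.

Next discard the indices with $\zeta_i>\ln i$, whose total contribution is finite. For the remaining indices put

$$x_i=\zeta_i+1-\frac3{2\sqrt2}\ln\Lambda_i .$$

Since $\ln\Lambda_i=\frac12\ln i+O(1)$, we have $x_i\asymp\zeta_i\asymp\ln i$. Hence $q(x_i)\Lambda_i^{-3/2}\asymp q(\zeta_i)$.

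*Step 2: comparison.* Let $Y_i(v,r)$, $v\in\mathbb R$, $r\ge0$, be centered Gaussian with

$$\operatorname{Cov}(Y_i(v,r),Y_j(w,r'))=\rho_{ij}\int_0^{r\wedge r'}(1-e^s|v-w|)_+\,ds,\qquad\rho_{ij}=e^{-|\tau_i-\tau_j|/4}.$$

This is a covariance, being an integral of products of positive definite kernels. Each $Y_i(v,\cdot)$ is a standard Brownian motion.

For a small $\theta\le1/e$ let $\mathcal T_i=[0,\theta]\cap e^{-\Lambda_i}\mathbb Z$. For $v\in\mathcal T_i$, let $\hat G_i(v)$ be $G_{n_i}(\min J+v|J|/\theta)$ rescaled to have variance $\Lambda_i$. By (2.3) the rescaling factor is $1+O(1/\Lambda_i)$. For $i\le j$, $v\in\mathcal T_i$ and $w\in\mathcal T_j$ put

$$k=\Lambda_i\wedge\ln|v-w|^{-1}.$$

Then $k\ge1$ and $\operatorname{Cov}(Y_i(v,\Lambda_i),Y_j(w,\Lambda_j))\ge\rho_{ij}(k-1)$. On the other hand, (2.3) gives

$$\operatorname{Cov}(\hat G_i(v),\hat G_j(w))\le\rho_{ij}^2\Big(\Lambda_i\wedge\ln\frac\theta{|J|\,|v-w|}+C\Big),$$

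with $C$ independent of $A$ and $\theta$.

We claim that the right side is at most $\rho_{ij}(k-1)$ whenever $(i,v)\ne(j,w)$. If $|v-w|\ge e^{-\Lambda_i}$, this holds once $\theta$ is small. Otherwise $i<j$ and $k=\Lambda_i$. Then $(\tau_j-\tau_i)\Lambda_i\ge\gamma A^2/3$, and so $\rho_{ij}(\Lambda_i+C)\le\Lambda_i-1$ once $A$ is large. Fix such $\theta$ and $A$.

By Slepian's inequality, (2.7) will follow if, with probability at least $c$, some $Y_i(v,\Lambda_i)$ with $i\ge I$ and $v\in\mathcal T_i$ is at least $m(\Lambda_i)+\zeta_i$.

*Step 3: first moment.* Put $D_{iv}(r)=x_i+\sqrt2r-Y_i(v,r)$ and

$$E_{iv}=\{D_{iv}>0\text{ on }[0,\Lambda_i],\ D_{iv}(\Lambda_i)\le1\}.$$

On $E_{iv}$ we have $Y_i(v,\Lambda_i)\ge m(\Lambda_i)+\zeta_i$. Brownian motion with drift $\sqrt2$, killed at zero, has transition density

$$e^{\sqrt2(y-x)-T}\,(2\pi T)^{-1/2}e^{-(x-y)^2/2T}\big(1-e^{-2xy/T}\big)\le Ce^{\sqrt2(y-x)-T}xy\,T^{-3/2}.\tag{2.8}$$

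Since $x_i^2\le\Lambda_i$, it follows that

$$\mathbb P(E_{iv})\asymp e^{-\Lambda_i}q(x_i)\Lambda_i^{-3/2}\asymp e^{-\Lambda_i}q(\zeta_i).\tag{2.9}$$

Let $N$ be the number of events $E_{iv}$ that occur, over the retained $i\in[I,I']$ and $v\in\mathcal T_i$. Then $\mathbb EN\asymp\sum q(\zeta_i)$, and we choose $I'$ so that $\mathbb EN\ge1$. We shall show that

$$\mathbb EN^2\le C(\mathbb EN)^2+C\,\mathbb EN.\tag{2.10}$$

This gives $\mathbb P(N>0)\ge c$, and hence (2.7).

*Step 4: pairs.* Fix $i\le j$, $v$ and $w$. Abbreviate $\rho=\rho_{ij}$, $D=D_{iv}$, $D'=D_{jw}$, $Y=Y_i(v,\cdot)$ and $Y'=Y_j(w,\cdot)$. On $[0,k]$ the Brownian motions $Y,Y'$ have instantaneous correlation $\psi(r)=\rho(1-e^r|v-w|)$. Their increments over $[k,\Lambda_i]$ and $[k,\Lambda_j]$, respectively, are independent of each other and of the past.

Put $\varphi(y)=(1+y)e^{-\sqrt2y}$. By (2.8), a process started at $y>0$ survives for a time $T\ge0$ and ends below 1 with probability at most $Ce^{-T}(1+T)^{-3/2}\varphi(y)$. Let $\mathcal S$ and $\mathcal S'$ be the events that $D$ and $D'$, respectively, stay positive on $[0,k]$. Then

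$$\mathbb P(E_{iv}\cap E_{jw})\le\frac{Ce^{2k-\Lambda_i-\Lambda_j}\,\Psi}{(1+\Lambda_i-k)^{3/2}(1+\Lambda_j-k)^{3/2}},\qquad\Psi=\mathbb E\big[\varphi(D(k))\varphi(D'(k));\,\mathcal S\cap\mathcal S'\big].\tag{2.11}$$

For given $v$ and an integer $l$, at most $Ce^{\Lambda_j-l}$ points $w\in\mathcal T_j$ have $l\le k<l+1$.

*Distant sample sizes: $\rho\le1/4$.* Put $R=\int_0^k\psi\le k/4$. Then

$$\mathbb Ee^{-\sqrt2(D(k)+D'(k))}=e^{-\sqrt2(x_i+x_j)-2k+2R}.$$

Under the corresponding tilted law, $D(k)$ and $D'(k)$ are normal with variance $k$ and means $x_i-\sqrt2R$ and $x_j-\sqrt2R$. Hence $\Psi\le Cq(x_i)q(x_j)k^2e^{-3k/2}$. Since $\Lambda/(1+\Lambda-k)\le1+k$ for $\Lambda\ge k$, (2.9) and (2.11) give

$$\mathbb P(E_{iv}\cap E_{jw})\le Ck^5e^{k/2}\,\mathbb P(E_{iv})\,\mathbb P(E_{jw}).$$

The sum over $w$ is at most $C\,\mathbb P(E_{iv})\,q(\zeta_j)$. These pairs account for the first term in (2.10).

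*Nearby sample sizes: $\rho>1/4$.* Now $\tau_j-\tau_i=O(1)$. So $\Lambda_j=\Lambda_i+O(1)$ and $x_j\ge x_i-1$, and there are at most $C\Lambda_i$ such $j$. Put $b=e^{-k}k^{-3/2}q(x_i)$. By (2.8), for $y\ge0$,

$$\mathbb E[\varphi(D(k))^2;\mathcal S]\le Cb,\qquad\mathbb E[\varphi(D'(k))^2;\,\mathcal S',\,D'(k)>y]\le Cbe^{-y}.\tag{2.12}$$

Let $y_0=(1-\rho)k$. We may write $Y'(k)=\int_0^k\psi\,dY+\eta$, where $\eta$ is centered normal and independent of $Y$, with variance $\int_0^k(1-\psi^2)\le2y_0+2$.

The function $\psi$ is nonnegative and nonincreasing. So $\int_0^k\psi\,dY$ is the integral of $Y$ against a positive measure on $[0,k]$ of mass $\psi(0)\le\rho$. On $\mathcal S$ it is therefore at most $\rho(x_i+\sqrt2k)$, and consequently

$$D'(k)\ge\sqrt2\,y_0-1-\eta .$$

Thus $\mathbb P(D'(k)\le y_0\mid Y)\le Ce^{-cy_0}$ on $\mathcal S$.

Split $\Psi$ according as $D'(k)\le y_0$ or $D'(k)>y_0$, and apply Cauchy–Schwarz to each part. In the first part the last estimate gives the small factor, and in the second (2.12) does. We obtain

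$$\Psi\le Cb\,e^{-c(1-\rho)k}.$$

Insert this in (2.11), use (2.9), and sum over $w$. With $\Lambda=\Lambda_i$,

$$\sum_w\mathbb P(E_{iv}\cap E_{jw})\le C\,\mathbb P(E_{iv})\sum_{1\le l\le\Lambda}\frac{\Lambda^{3/2}e^{-c(1-\rho)l}}{l^{3/2}(1+\Lambda-l)^3}\le C\,\mathbb P(E_{iv})\big(\Lambda^{-3/2}+e^{-c(1-\rho)\Lambda/2}\big).$$

The two terms on the right come from $l\le\Lambda/2$ and $l>\Lambda/2$. Since $(1-\rho)\Lambda\ge c(j-i)$, the sum over all nearby $j$ is at most $C\,\mathbb P(E_{iv})$. This gives the second term in (2.10). □

The part of the proof that concerns $G_n$ uses the kernel only through Lemma 2.1. So the test also holds for normalized sums of independent copies of any continuous centered Gaussian family $U_a(t)$ satisfying (2.3)–(2.5).

## 3. The lower envelope.

The lower envelope depends on the probability that $U_a$ stays in a band narrower than usual. This probability is doubly exponentially small. For the upper estimate we condition on a coarse field, an idea used by Ding (2013) for the Gaussian free field. The chaining in the lower estimate follows Talagrand (1993).

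**LEMMA 3.1.** *There are constants $c,C,k_0$ such that, for large $L=\ln a^{-1}$ and $k_0\le k\le L/2$,*

$$\mathbb P\big(\|U_a\|\le m(L)-\sqrt2k-C\big)\le\exp(-ce^k),\tag{3.1}$$

$$\mathbb P\big(\|U_a\|\le m(L)-\sqrt2k+C\big)\ge\exp(-Ce^k).\tag{3.2}$$

**PROOF.** Put $h=e^{-k}$, and note that $m(L-k)=m(L)-\sqrt2k+O(1)$.

*Proof of* (3.1). Let $I_j=[jh,(j+1)h)$ for $j\in\mathbb Z$. Subtract from $U_a$ its conditional expectation given all the values $B_1(F(jh))$. The remainder is independent of that conditional expectation and has the form $R=\sum_jR_j$. Here the $R_j$ are independent, and

$$\operatorname{Cov}(R_j(t),R_j(s))=\int_{I_j}(g_{a,t}-\bar g_{t,j})(g_{a,s}-\bar g_{s,j})\,dF,$$

where $\bar g_{t,j}$ is the $F$-average of $g_{a,t}$ over $I_j$. We put $R_j=0$ if $I_j$ has no mass. By Anderson's (1955) inequality it suffices to prove (3.1) for $R$.

Let $i$ run over the $N\asymp e^k$ indices with $I_i\subset J$, and let $I_i'$ be the middle third of $I_i$. For $t,s\in I_i'$ we have $\bar g_{t,i}=O(h^{-1/2})$. The computation that gave (2.3) then shows

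$$\operatorname{Cov}(R_i(t),R_i(s))=\ln\frac h{a\vee|t-s|}+O(1).$$

The increments of $R_i$ have no larger variance than those of $U_a$. By Fact B, the independent events $\{\sup_{I_i'}R_i>m(L-k)-C\}$ each have probability at least $1/2$. Hence more than $N/4$ of them occur, except with probability at most $e^{-N/8}$.

It remains to control $Q_i=R-R_i$ on $I_i'$. We have $|K_a'(y)|\le C|y|^{-3/2}$ for $|y|\ge h/3$. So, for $t,s\in I_i'$ and $j\ne i$,

$$\operatorname{Var}R_j(t)\le C|i-j|^{-3},\qquad\mathbb E(Q_i(t)-Q_i(s))^2\le C|t-s|^2/h^2 .$$

It follows that $\mathbb E\sup_{I_i'}Q_i^2\le C$. Consider

$$\Phi=\Big(\sum_i\sup_{I_i'}Q_i^2\Big)^{1/2}=\sup\Big\{\sum_i\alpha_iQ_i(t_i):\ \sum_i\alpha_i^2\le1,\ t_i\in I_i'\Big\}.$$

Then $\mathbb E\Phi\le C\sqrt N$. By Young's inequality, each Gaussian variable in the last supremum has variance at most

$$C\sum_j\Big(\sum_{i\ne j}|\alpha_i|\,|i-j|^{-3/2}\Big)^2\le C .$$

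Borell's inequality gives $\Phi\le C'\sqrt N$, except with probability at most $e^{-N}$. In that case at most $N/4$ indices have $\sup_{I_i'}|Q_i|>2C'$. So some index is good in both senses, and $\|R\|>m(L-k)-C-2C'$. This proves (3.1).

*Proof of* (3.2). By Lemma 2.1, $U_a-U_h$ satisfies the hypotheses of Fact B on every subinterval of $J$ of length $h$. Cover $J$ by at most $Ce^k$ such intervals. On each of them, $|U_a-U_h|\le m(L-k)+C$ with probability at least $1/2$.

To control $U_h$, choose $j_0$ with $2^{j_0}\asymp e^k$. The increments of $U_h$ over the $2^j$ dyadic subintervals of $J$ of level $j\geq1$ have variance at most $C2^{j_0-j}$. Require each of them to have modulus at most $2^{-|j-j_0|/4}$, and require $|U_h(\min J)|\le1$. These requirements imply $\|U_h\|\le C$.

A requirement at level $j$ has probability at least $c2^{-3(j_0-j)/4}$ if $j\le j_0$, and at least $1-\exp(-c2^{(j-j_0)/2})$ if $j>j_0$. The requirement at $\min J$ has probability at least $ck^{-1/2}$. The product of all these probabilities is at least $\exp(-C2^{j_0})$.

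All the events imposed on $U_a-U_h$ and on $U_h$ are symmetric and convex. By the Gaussian correlation inequality (Royen (2014)), their intersection has probability at least the product of their probabilities. This proves (3.2). □

**THEOREM 3.2.** *Assume* (F), (K$_{1/2}$) *and* (A). *There is a finite constant $c_*$, which may depend on $K$, $F$, $J$ and $(a_n)$, such that*

$$\liminf_{n\to\infty}\big(M_n-m(L_n)+\sqrt2\,\ln\ln\ln n\big)=c_*\quad\text{a.s.}$$

**PROOF.** The lower limit is a.s. constant by the Hewitt–Savage law. By (2.2) it suffices to show that it is finite with $\|G_n\|$ in place of $M_n$.

First take $n_i=\lceil\exp(i^{1/3})\rceil$. For $n_i\le n<n_{i+1}$, (2.1) and Lemma 2.1 give

$$\operatorname{Var}(G_n(t)-G_{n_i}(t))\le CL_n\ln(n_{i+1}/n_i)\le C/\ln n .$$

So $\|G_n-G_{n_i}\|\le C$ eventually, by Lemma 2.2. Apply (3.1) to $G_{n_i}$ with $e^k=b\ln i$, where $b$ is so large that the bounds are summable. Since $k=\ln\ln\ln n_i+O(1)$, the lower limit exceeds $-\infty$.

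Next take $n_i=\lceil\exp(i^2)\rceil$. By Lemma 2.2, the processes $n_i^{-1/2}S_{n_{i-1}}(a_{n_i},\cdot)$ are eventually bounded by a constant. Subtracting them from $G_{n_i}$ leaves independent processes, each distributed as $U_{a_{n_i}}$ times a factor less than one. Apply (3.2) with $e^k=b\ln i$, where now $b$ is so small that the bounds are not summable. The second Borel–Cantelli lemma shows that the lower limit is less than $+\infty$. □

We have not identified $c_*$. Taking $z_n=\sqrt2\ell_n+b\ln\ell_n$ in Theorem 2.4, for which (2.6) converges exactly when $b>\sqrt2$, and using $\ln L_n=\ell_n+O(1)$, we obtain the following explicit form of the two theorems.

**COROLLARY 3.3.** *Under* (F), (K$_{1/2}$) *and* (A), *almost surely $M_n/L_n\to\sqrt2$ and*

$$\limsup_{n\to\infty}\frac{M_n-\sqrt2L_n-\frac1{2\sqrt2}\ell_n}{\ln\ell_n}=\sqrt2,\qquad\liminf_{n\to\infty}\frac{M_n-\sqrt2L_n+\frac3{2\sqrt2}\ell_n}{\ln\ell_n}=-\sqrt2 .$$

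To first order, then, (0.1) survives if $\int K^2$ is read as the integral over $|x|\le1/a_n$, which is asymptotic to $\sigma^2L_n$. At second order there is no almost sure limit.

## 4. Optimal window-widths.

We apply the results to the Abel transform

$$V(t)=\int_0^\infty s^{-1/2}f(t+s)\,ds .$$

In Wicksell's problem $f$ is the density of the squared radii of the observed circles, and $1-V(t)/V(0)$ is the distribution function of the squared radii of the spheres; see Groeneboom and Jongbloed (1995).

Let $W$ be a symmetric Lipschitz probability density vanishing outside $[-1,1]$. Let $V_n$ be the Abel transform of the density estimator with kernel $W$ and window-width $a_n$. Then $V_n=a_n^{1/2}f_n$, where $f_n$ is formed with

$$K(x)=\int_0^\infty s^{-1/2}W(x+s)\,ds .$$

This $K$ is Lipschitz, vanishes for $x>1$, and equals $\int(y-x)^{-1/2}W(y)\,dy$ for $x<-1$. So it satisfies (K$_{1/2}$) with $c_-=1$ and $c_+=0$. In the notation of Section 2, $X_n=(n/f)^{1/2}(V_n-\mathbb EV_n)$.

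Suppose in addition that $f$ is twice continuously differentiable near $J$. Then so is $V$, and

$$\mathbb EV_n(t)-V(t)=\tfrac12a_n^2\,V''(t)\int y^2W(y)\,dy+o(a_n^2)\quad\text{uniformly on }J.\tag{4.1}$$

Put $M_n^*=\|(n/f)^{1/2}(V_n-V)\|$ and $m_n^*=m(\frac14\ln n)$.

**THEOREM 4.1.** *Assume* (F) *and* (A), *and let $f$ be twice continuously differentiable near $J$. Let $1\le z_1\le z_2\le\cdots$.*

(i) *If $a_n\asymp n^{-1/4}$, then $\mathbb P(M_n^*>m_n^*+z_n\text{ i.o.})$ is 0 or 1 according as* (2.6) *converges or diverges. Moreover, $\liminf(M_n^*-m_n^*+\sqrt2\ln\ln\ln n)$ is a.s. a finite constant.*

(ii) *If $V''$ does not vanish identically on $J$ and* (2.6) *diverges, then for every sequence of window-widths satisfying* (A), *a.s. $M_n^*>m_n^*+z_n$ infinitely often.*

**PROOF.** In case (i), $M_n^*-M_n$ is bounded by a constant, by (4.1), and $m(L_n)-m_n^*$ is bounded as well. Theorems 2.4 and 3.2 and the Hewitt–Savage law give the assertion.

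For (ii), choose a compact subinterval $J'$ of positive length on which $V''$ has no zero, say $V''>0$. By (4.1), for large $n$,

$$M_n^*\ge\sup_{J'}X_n+c\,n^{1/2}a_n^2 .$$

Put $y_n=\frac14\ln n-L_n$, so that $n^{1/2}a_n^2=e^{2y_n}$. Since $m$ is eventually increasing, with derivative at most $\sqrt2$,

$$m(L_n)+ce^{2y_n}\ge m_n^*-\sqrt2\,(y_n)_++ce^{2y_n}\ge m_n^*-C .$$

Now apply the one-sided part of Theorem 2.4 on $J'$, with $z_n+C$ in place of $z_n$. If $V''<0$ on $J'$, use $-X_n$. □

Thus, when $V''\not\equiv0$, no window-width allowed by (A) has a larger upper class than $a_n\asymp n^{-1/4}$. With this choice the weighted uniform error is almost surely asymptotic to $(\ln n)/\sqrt{8n}$. Stute's optimal window-width for $f$ itself is of order $(\ln n/n)^{1/5}$, with a constant that depends on the unknown $f''$. For the Abel transform the optimal order contains no logarithm, and every constant multiple of $n^{-1/4}$ gives the same upper class.
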